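# A critical dimension for the diffusion distance between grids

Claude

*Autonomous unpublished manuscript*

*Growth rates, graph limits and box products*

**Abstract.** We ask whether two large grids of almost the same size are close in the graph diffusion distance of Scott and Mjolsness. The answer depends on the dimension $d$. When one time-conversion factor serves for all diffusion times, the distance between the grids of sides $n$ and $n+1$ tends to zero if and only if $d\le3$. For $3\le d\le6$ its square has order $n^{d/2-2}$, up to logarithms. When the factor is optimized separately at each time, we prove that (a) the grids form a Cauchy sequence, at a polynomial rate, for $d\le4$; (b) they do not for $d\ge8$; and therefore (c) a box product of Cauchy sequences need not be Cauchy. The obstruction is the clustering of low Laplacian eigenvalues around sums of squares. The convergence proofs rest on a mean-square estimate for the eigenvalue counting function of a grid.

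## 1 Introduction

Multiscale methods routinely replace a mesh by a slightly coarser or finer one, and a distance between graphs should register this as a small change. Scott and Mjolsness [1] introduced a distance for graphs of unequal size, which compares heat kernels through an orthogonal prolongation matrix $P$ and a time-conversion factor $\alpha$. They proposed its Cauchy sequences as a notion of graph limit, with paths and square grids as the leading examples.

In this work we ask whether the dimension of the grid matters. A $d$-dimensional grid is a box power of a path, so one might expect all dimensions to behave alike. We show that they do not.

In units of $\pi^2/n^2$, roughly the lowest $n^{d/2}$ eigenvalues of the grid of side $n$ lie in narrow clusters around the integers. Passing to side $n+1$ changes the unit just enough to push many clusters into gaps. At time $t\asymp n$ each misplaced eigenvalue adds about $n^{-2}$ to the squared distance, for a total of $n^{d/2-2}$. Choosing $\alpha$ to realign the clusters misaligns the bulk of the spectrum. Most of the paper is spent proving that, for $3\le d\le6$, no other part of the spectrum costs more. Table 1 lists the results.

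### 1.1 Prior Work

**Diffusion distance (spectral, unnormalized).** Hammond, Gur and Johnson [3] compared heat kernels of graphs of equal size. Scott and Mjolsness [1] extended this to unequal sizes; see also [2]. They showed that distances between successive paths tend to zero, assuming that the maximizing time converges. For square grids they observed the same behavior numerically, while their upper bound for box products appeared to approach a positive constant. We know of no earlier proof for square grids, and of no study of the dependence on dimension.

**Spectra of discrete tori (spectral, normalized or exact).** Gong, Li and Liu [4] prove Wasserstein convergence of the spectral measures of cycles. Xie, Zhao and Zhao [5] bound exact eigenvalue multiplicities of discrete tori. Our problem needs finer information, since $n^d$ eigenvalues must be matched with root-mean-square error $o(n^{-d/2})$.

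**Lattice points (geometric, mean-square).** For the $R$-fold dilate of a smooth, positively curved convex body in dimension $d\ge4$, Iosevich, Sawyer and Seeger [6] bound the mean square of the lattice discrepancy by $O(R^{2d-4})$. This extends Walfisz's result for balls. Our level sets are not dilates of one body, and their curvature can vanish. A bound of that size would also be too weak here. Theorem 2 saves a power over it in the bulk of the spectrum for $d=4,5,6$.

**Borrowed methods.** Lemma 1 is the argument of Hoffman and Wielandt [7]; compare [1,2]. Lemma 5 is a variant of known comparisons between Wasserstein distances and weighted $H^{-1}$ norms [8,9]. Lemma 3 uses the Halász–Montgomery large-values method [10], and rational approximation on short runs in the spirit of Bombieri and Iwaniec [11].

### 1.2 Background

We write $e(y)=e^{2\pi iy}$, and $\|y\|$ for the distance from $y$ to $\mathbb Z$. Constants in $O,\ll,\asymp$ depend only on $d$, and $n$ is always large. The notation $f\lessapprox h$ means $f\ll h(\log n)^{C}$ for a constant $C$.

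We use four standard facts. In the first three, $T=\sum e(f(k))$ runs over the integers of an interval of length at most $N$, where $N\ge1$ and $f$ is smooth and real.

- **(F1)** [12, Theorem 2.1] If $f'$ is monotone and $0<\Lambda_1\le f'\le\frac12$, then $T\ll\Lambda_1^{-1}$.
- **(F2)** [13, Theorems 5.9 and 5.13] If $|f''|\asymp\Lambda_2$, then $T\ll N\Lambda_2^{1/2}+\Lambda_2^{-1/2}$. If $|f^{(4)}|\asymp\Lambda_4$, then $T\ll N\Lambda_4^{1/14}+N^{3/4}\Lambda_4^{-1/14}$.
- **(F3)** [13, Theorem 4.9] Suppose $f''\asymp\Lambda_2$ and $|f'''|\ll\Lambda_3$. For each integer $j$ in the range of $f'$, define $k_j$ by $f'(k_j)=j$. Then
$$T=e(\tfrac18)\sum_j\frac{e(f(k_j)-jk_j)}{f''(k_j)^{1/2}}+O\Big(\Lambda_2^{-1/2}+\log(2+N\Lambda_2)+N(\Lambda_2\Lambda_3)^{1/5}\Big).$$
- **(F4)** [14] If the reals $y_1,\dots,y_N$ are $\Lambda$-separated, then $\int_B^{2B}|\sum_ie(\beta y_i)|^2\,d\beta\ll(B+\Lambda^{-1})N$.

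### 1.3 Definitions

- **Grid:** $G_n=\mathrm{Pa}_n\,\Box\cdots\Box\,\mathrm{Pa}_n$ is the box product of $d$ paths on $n$ vertices.
- **Laplacian:** as in [1], $L(G)$ is the adjacency matrix minus the degree matrix.
- **Spectrum:** the eigenvalues of $-L(G_n)$ are indexed by *modes* $k\in\{0,\dots,n-1\}^d$:
$$\lambda_{n,k}=\frac{\pi^2}{n^2}x_{n,k},\qquad x_{n,k}=\sum_{i=1}^dg_n(k_i),\qquad g_n(y)=\frac{4n^2}{\pi^2}\sin^2\frac{\pi y}{2n}.$$
For $0\le y\le n$ we have
$$\frac{4y^2}{\pi^2}\le g_n(y)\le y^2,\qquad y^2-g_n(y)\le\frac{y^4}{n^2},\qquad g_n(n-y)=g_n(n)-g_n(y).\tag{1}$$
- **Heat trace:** $\Theta_n(z)=\operatorname{Tr}e^{zL(\mathrm{Pa}_n)}$. Its limit per vertex is
$$\phi(z)=\frac1\pi\int_0^\pi e^{-z(2-2\cos\theta)}\,d\theta=e^{-2z}I_0(2z),$$
where $I_j$ is the modified Bessel function. The usual Bessel asymptotics give $|\phi(z)|\ll|z|^{-1/2}$ for $\operatorname{Re}z\ge0$.
- **Convergence:** a sequence of graphs is *Cauchy-like* if the distance between successive members tends to $0$. It is *Cauchy* if the distance between members $n$ and $m$ tends to $0$ uniformly in $m>n$.

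## 2 Diffusion Distances Between Grids

### 2.1 Variants of the Distance

For $|G|\le|G'|$ put
$$D(G,G'\mid t,\alpha)=\min_{P^TP=I}\big\|Pe^{(t/\alpha)L(G)}-e^{t\alpha L(G')}P\big\|_F.$$
The exponential variants are
$$D=\sup_{t>0}\inf_{\alpha>0}D(\cdot\mid t,\alpha),\qquad D_*=\inf_{\alpha>0}\sup_{t>0}D(\cdot\mid t,\alpha),\qquad D_1=\sup_{t>0}D(\cdot\mid t,1),$$
so that $D\le D_*\le D_1$. The linear variant is
$$\tilde D(G,G')=\inf_{\alpha>0}\min_{P^TP=I}\|\alpha^{-1}PL(G)-\alpha L(G')P\|_F.$$

The main distances of [1] are $D$ and $\tilde D$, and the triangle inequality is proved there for $D_1$. The regularized distance $D_{\rm reg}$ of [1] equals $D_1$: its three terms sum to at least $\|Pe^{tL(G)}-e^{tL(G')}P\|_F$, with equality at $\alpha=1$.

| Variant | Choice of $\alpha$ | Behavior of $(G_n)$ | Treatment |
|---|---|---|---|
| $D_1=D_{\rm reg}$ | Fixed at $1$ | Cauchy-like if and only if $d\le3$ | Theorem 3 |
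| $D_*$ | Best constant | Cauchy-like if and only if $d\le3$ | Theorem 3 |
| $D$ | Optimized at each $t$ | Cauchy for $d\le4$; not Cauchy-like for $d\ge8$ | Theorem 4 |
| $\tilde D$ | Optimized | Cauchy for $d\le4$; not Cauchy-like for $d\ge8$ | Theorem 4 |

*Table 1. Summary of results. Dimensions $5,6,7$ remain open for the last two rows.*

### 2.2 Reduction to Eigenvalue Matching

A *fractional matching* is a nonnegative matrix $(\omega_{ij})$ with row sums $1$ and column sums at most $1$.

**Lemma 1.** *Let $M,M'$ be real symmetric matrices with eigenvalues $(a_i)$ and $(b_j)$, where $M'$ is at least as large as $M$. Then $\min_{P^TP=I}\|PM-M'P\|_F^2$ is the minimum of $\sum\omega_{ij}(a_i-b_j)^2$ over fractional matchings. It is attained by an injection.*

*Proof.* In eigenbases the objective is $\sum P_{ji}^2(a_i-b_j)^2$, and $\omega_{ij}=P_{ji}^2$ is a fractional matching. The extreme fractional matchings are the injections, and each injection comes from an admissible $P$. ∎

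The function $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, and its slope has size at least $e^{-4d}$ on $[0,4d]$. Lemma 1 therefore gives
$$2\inf_\alpha D(G_n,G_m\mid\tfrac12,\alpha)\le\tilde D(G_n,G_m)\le e^{4d}D(G_n,G_m\mid1,1).\tag{2}$$

## 3 Lower Bounds

We first show that a slight change of scale moves many low eigenvalues into gaps.

**Lemma 2.** *There is $c>0$ with the following property. If $1+\frac1{5n}\le a\le\frac54$, then at least $cn^{d/2}$ modes $k$ with $|k|^2\le n$ satisfy $|ax_{n,k}-x_{n+1,l}|\ge c$ for every mode $l$ of $G_{n+1}$.*

*Proof.* Put $\xi=a-1$ and $N=\lfloor\sqrt{\varepsilon n}\rfloor$, where $\varepsilon$ is a small constant. Let $h$ be the largest integer in $[1,N]$ with $2\xi h^2\le\frac12$. If $h<N$, then $2\xi h^2>\frac18$. If $h=N$, then $2\xi h^2\ge\varepsilon/5$. In both cases $\|2ah^2\|\ge\varepsilon/5$.

The second difference of $a|k|^2$ with step $he_1$ equals $2ah^2$. So for each $k\in\{0,\dots,N\}^d$, one of the points $k'=k,\ k+he_1,\ k+2he_1$ has $\|a|k'|^2\|\ge\varepsilon/20$. This produces at least $N^d/3$ modes $k'$, all with $|k'|^2\le9d\varepsilon n$. By (1), they satisfy
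$$\|ax_{n,k'}\|\ge\varepsilon/20-O(\varepsilon^2).$$
If $x_{n+1,l}$ is within $1$ of $ax_{n,k'}$, then (1) gives $|l|^2\ll\varepsilon n$, and hence $\|x_{n+1,l}\|\ll\varepsilon^2$. A sufficiently small $\varepsilon$ completes the proof. ∎

**Theorem 1.** *For every $d\ge1$,*
$$D_*^2(G_n,G_{n+1})\gg n^{d/2-2}.$$
*Both $D^2(G_n,G_{n+1})$ and $\tilde D^2(G_n,G_{n+1})$ are $\gg n^{d/2-4}$.*

*Proof.* Abbreviate $D(t,\alpha)=D(G_n,G_{n+1}\mid t,\alpha)$. We consider three ranges of $\alpha$.

*Case 1: $\alpha\le0.9$.* Take $t=\frac12$. Every eigenvalue of the heat kernel of $G_{n+1}$ is at least $e^{-1.8d}$. A positive proportion of the $\lambda_{n,k}$ exceed $3.8d$, and these give heat eigenvalues below $e^{-1.9d}$. By Lemma 1, $D^2(\frac12,\alpha)\gg n^d$.

*Case 2: $\alpha^2\ge1+\frac7{4n}$.* Since $\|PM\|_F=\|M\|_F$ and $\|M'P\|_F\le\|M'\|_F$,
$$D(\tfrac12,\alpha)\ge\Theta_n(1/\alpha)^{d/2}-\Theta_{n+1}(\alpha)^{d/2}.$$
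The right side increases with $\alpha$, so it suffices to bound it at $\alpha^2=1+\frac7{4n}$. For $z$ near $1$, the trapezoid rule gives
$$\Theta_n(z)=n\phi(z)+\tfrac12(1-e^{-4z})+O(1/n).$$
Consequently
$$\Theta_n(1/\alpha)-\Theta_{n+1}(\alpha)\longrightarrow-\tfrac74\phi'(1)-\phi(1)=\tfrac12e^{-2}\big(5I_0(2)-7I_1(2)\big).$$
This is positive, because $I_0(2)=\sum_j1/j!^2>\frac94$ and $I_1(2)=\sum_j1/(j!(j+1)!)<\frac85$. Both traces have order $n$, so $D^2(\frac12,\alpha)\gg n^{d-2}$.

*Case 3: all other $\alpha$.* Now $a=(n+1)^2/(n\alpha)^2$ lies in the range of Lemma 2. Put $s=t/\alpha$ and $u=\pi^2s/n^2$. The two heat kernels have eigenvalues $e^{-ux_{n,k}}$ and $e^{-ux_{n+1,l}/a}$. If $s\le n$, each mode supplied by Lemma 2 has $ux_{n,k}\le\pi^2$. It therefore costs $\gg u^2$ however it is matched, and
$$D^2(t,\alpha)\gg s^2n^{d/2-4}\qquad(s\le n).$$

Taking $s=n$ in Case 3 proves the bound for $D_*$. Taking $t=\frac12$ in all three cases gives $\inf_\alpha D^2(\frac12,\alpha)\gg n^{d/2-4}$. With (2), this proves the other two bounds. ∎

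## 4 Distribution of Grid Eigenvalues

Throughout this section $2\le d\le6$ and $g=g_n$. Our error terms are expressed through
$$V(R)=\begin{cases}R^{-1},&d=2,\\ n^{(d-3)/2}R^{-1}+n^{\kappa_d},&3\le d\le6.\end{cases}$$
Here $\kappa_d=d/2-2$ for $d=3,5,6$. In dimension four, $\kappa_4=-\varepsilon_0$, where the absolute constant $\varepsilon_0\in(0,\frac13)$ is fixed in the proof of Lemma 3.

### 4.1 Moments of Exponential Sums

Let $1\le X\le n/8$. A *block* is an interval $I$ contained either in $[X,2X]$ or in $[n/2-2X,\,n/2-X]$. We set $K=X$ in the first case and $K=n$ in the second. Since $g'(y)=\frac{2n}\pi\sin\frac{\pi y}n$, on a block we have
$$K\ll g'\le4K,\qquad g''\asymp X/K,\qquad-g'''\asymp K/n^2,\qquad|g''-2|\ll K^2/n^2.\tag{3}$$

**Lemma 3.** *Let $S(\beta)=\sum_{k\in I}e(\beta g(k))$ for a block $I$. If $B\ge1/(16K)$, then*
$$\int_B^{2B}|S(\beta)|^{2d}\,d\beta\lessapprox B^2K^{d+2}V(K).$$

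*Proof.* Unmarked integrals run over $[B,2B]$.

*Step 1: second moment and second derivative.* By (F4) and (F2),
$$\int|S|^2\ll BX,\qquad|S(\gamma)|\ll X(\gamma X/K)^{1/2}+(\gamma X/K)^{-1/2}\quad(\gamma>0).\tag{4}$$
Suppose first that $BX^2<K/16$. This forces $K=n$, and then $|S|^2\ll\min(X^2,n/(BX))$ on $[B,2B]$. Hence $X|S|^{2d-2}\ll(n/B)^{(2d-1)/3}$. Using (4) and $B\gg1/n$,
$$\int|S|^{2d}\ll B(n/B)^{(2d-1)/3}\ll B^2n^{d+2}\,n^{(d-5)/3}.$$
This suffices, since $n^{(d-5)/3}\le V(n)$.

We may now assume $BX^2\ge K/16$, so that (4) gives
$$|S|^2\ll BK^2\quad\text{on }[B,2B].\tag{5}$$
Thus $\int|S|^4\ll B^2K^3$, which settles $d=2$. From here on $d\ge3$.

*Step 2: the sixth moment.* Use (F1) for $\gamma\le1/(8K)$ and (4) for larger $\gamma$. This gives
$$X|S(\gamma)|\ll\min(K^2,1/\gamma)+K^2\gamma^{1/2}\qquad(\gamma>0).$$
Let $E$ be a set on which $|S|\ge W$, contained in an interval of length $\gamma_0\le1$. Write $|S|=\chi S$ with $|\chi|=1$, and apply Cauchy–Schwarz to the sum over $k$ in $\int_E\chi S$. We obtain
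$$W^2|E|^2\ll X\int_E\int_E|S(\beta-\beta')|\,d\beta\,d\beta'\ll|E|\log n+K^2\gamma_0^{1/2}|E|^2.$$
For $\gamma_0=c(W/K)^4$ with $c$ small, it follows that $|E|\lessapprox W^{-2}$. Covering $[B,2B]$ by such intervals gives
$$\big|\{\beta\in[B,2B]:|S|\ge W\}\big|\lessapprox W^{-2}+BK^4W^{-6}.$$
By (5) and the trivial bound, this set is empty unless $W^2\ll K^2\min(1,B)$. In that case $W^4\ll BK^4$, so the second term dominates. Summing over dyadic $W\in[1,2K]$ yields
$$\int|S|^6\lessapprox BK^4.\tag{6}$$

*Step 3: a pointwise bound.* Put $\ell=(n^2/(BK))^{1/3}$. We claim that there is a function $A\ge0$ on $[B,2B]$ with
$$|S|^2\lessapprox K+K^2/\ell+A,\qquad\int A^d\ll B^2K^{d+1}n^{(d-3)/2}.\tag{7}$$
If $\ell<1$, take $A=0$. Otherwise set
$$H=\lfloor\min(K,\ell)\rfloor,\qquad J=K/H,\qquad\eta=J/H^2.$$
Cut $I$ into $O(J)$ runs of $H$ consecutive integers, the last possibly shorter. Let $\gamma_j$ be the value of $\beta g''$ at the start of run $j$.

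On each run, $\beta g$ differs from its quadratic Taylor polynomial by a function of total variation $O(H^3/\ell^3)=O(1)$. Partial summation, Weyl differencing on each run, and Cauchy–Schwarz over the runs give
$$|S|^2\ll J^2H+J\sum_{h=1}^H\sum_j\min\big(H,\|h\gamma_j\|^{-1}\big).$$
By (3), $|\gamma_j-2\beta|\ll K/\ell^3\le\eta$. Moreover, either there are $O(1)$ runs, or $H\asymp\ell$ and the $\gamma_j$ are $\gg H^{-2}$ apart.

If $\|2h\beta\|$ exceeds a large multiple of $h\eta$, the sum over $j$ is $\ll J/\|2h\beta\|$. In every case, the points $h\gamma_j$ meet $O(1+h\eta)$ unit intervals, and each of these contributes $\lessapprox H^2/h=J/(h\eta)$. Combining the two bounds,
$$|S|^2\lessapprox J^2H+J^2\sum_{h=1}^H\frac1{\|2h\beta\|+h\eta}.$$

By Dirichlet's theorem, write $2\beta=r/q+\tau$ with $\gcd(r,q)=1$, $q\le2H$ and $|\tau|\le1/(2Hq)$. If $q\nmid h$, then $\|2h\beta\|\ge\frac12\|hr/q\|$, and these terms sum to $\lessapprox H$. If $q\mid h$, then $\|2h\beta\|=h|\tau|$. Since $J^2H=K^2/H\ll K+K^2/\ell$, the first part of (7) holds with
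$$A(\beta)=\frac{J^2}{q(|\tau|+\eta)}.$$
When $r=0$ we have $B\le1/H$, so (5) lets us take $A(\beta)=0$ instead. When $r\ne0$ we have $1\le r\le8Bq$. Therefore
$$\int A^d\ll J^{2d}\eta^{1-d}\sum_{q\ge1/(8B)}Bq^{1-d}\ll K^{d+1}H^{d-3}B\min(1,B)^{d-2}.$$
Finally, $H\min(1,B)\le\min\big(K,(n^2/K)^{1/3}\big)\le\sqrt n$. This proves (7).

*Step 4: dimensions $3$, $5$ and $6$.* Let $\Omega\subseteq[B,2B]$ be the set where $K^2/\ell\ge K+A$. By (7) and $BK\gg1$, its complement contributes $\lessapprox B^2K^{d+1}n^{(d-3)/2}$. This is acceptable for each $3\le d\le6$.

On $\Omega$, (5) and (7) give $|S|^2\lessapprox K^2v$, where $v=\min(B,(B/n)^{1/3})$. Note that $v^2\le Bn^{-1/2}$ and $v^3\le B/n$. We use (4) in the first line below and (6) in the others:
$$\begin{aligned}
\int_\Omega|S|^6&\lessapprox BK\cdot K^4v^2\le B^2K^5n^{-1/2},\\
\int_\Omega|S|^{10}&\lessapprox BK^4\cdot K^4v^2\le B^2K^7n^{1/2},\\
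\int_\Omega|S|^{12}&\lessapprox BK^4\cdot K^6v^3\le B^2K^8n.
\end{aligned}$$

*Step 5: a power saving in dimension $4$.* Using both (4) and (6),
$$\int_\Omega|S|^8\lessapprox BK^6\min(Xv^3,v)\le B^2K^6\min\big(X/n,\ nB^2,\ (nB^2)^{-1/3}\big).$$
We are done unless the last minimum exceeds $n^{-\varepsilon_0}$. In that case $X\ge n^{1-\varepsilon_0}$ and $B=n^{-1/2+O(\varepsilon_0)}$.

Apply (F3) to $f=\beta g$, with $\Lambda_2=n^{-1/2+O(\varepsilon_0)}$ and $\Lambda_3=n^{-3/2+O(\varepsilon_0)}$. The error is $\ll n^{3/5+O(\varepsilon_0)}$. The new sum has monotone weights of size $n^{1/4+O(\varepsilon_0)}$. Its length is at most $N=2n\beta/\pi=n^{1/2+O(\varepsilon_0)}$.

Its phase is $-f^*(j)$, where $(f^*)'(j)=k_j=\frac n\pi\arcsin(j/N)$. Writing $\theta=\pi k_j/n$, we find
$$(f^*)^{(4)}(j)=\frac{n(1+2\sin^2\theta)}{\pi N^3\cos^5\theta}\asymp\frac n{N^3}\Big(\frac KX\Big)^5=n^{-1/2+O(\varepsilon_0)}.$$
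By (F2), every unweighted partial sum is $\ll n^{13/28+O(\varepsilon_0)}$. Partial summation gives $|S|\ll n^{5/7+O(\varepsilon_0)}$, and (6) then gives
$$\int|S|^8\lessapprox B^2K^6n^{-1/14+O(\varepsilon_0)}.$$
We fix $\varepsilon_0$ so small that the last exponent is at most $-\varepsilon_0$. ∎

### 4.2 Mean-Square Discrepancy

We compare the counting measure $\mu_n$ on $\{0,\dots,n-1\}$ with the measure
$$\nu_n=\big(\text{mass }\tfrac12\text{ at }0\big)+\big(\text{Lebesgue measure on }[0,n-\tfrac12]\big).$$
Both have total mass $n$. Let $F(x)$ and $\bar F(x)$ be the masses of $\{y:\sum_ig(y_i)\le x\}$ under $\mu_n^{\otimes d}$ and $\nu_n^{\otimes d}$, and put $\Delta=F-\bar F$.

Let $b=g(n-\frac12)$, so that $0\le g(n)-b\le\frac14$. Both distributions are supported in $[0,x_{\max}]$, where $x_{\max}=d\cdot b$. On this interval let $\delta(x)=\min(x,x_{\max}-x)$.

**Theorem 2.** *For $2\le d\le6$ and $1\le R\le2n$,*
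$$\int_{\delta(x)\le4R^2}\Delta(x)^2\,dx\lessapprox R^{d+2}V(R).$$

*Proof.* By (1), $|\Delta|\ll R^d$ on the domain of integration. We may therefore assume $R\ge\log^2n$. Put
$$z=R^{-2}-2\pi i\beta,\qquad Z=\int e^{-zg}\,d\mu_n,\qquad\bar Z=\int e^{-zg}\,d\nu_n.$$
The Laplace transform of $\Delta$ is $(Z^d-\bar Z^d)/z$. By Plancherel's theorem,
$$\int_0^\infty e^{-2x/R^2}\Delta(x)^2\,dx=\int_{\mathbb R}\frac{|Z^d-\bar Z^d|^2}{|z|^2}\,d\beta.\tag{8}$$
This controls the lower end of the spectrum. Reflecting both measures by $y\mapsto n-y$ replaces $\Delta(x)$ by $-\Delta(d\,g(n)-x)$ almost everywhere, which controls the upper end. The estimates below apply to both versions.

Let $\bar Z_0=\int_0^ne^{-zg(y)}dy=n\phi(n^2z/\pi^2)$. Then $\bar Z=\bar Z_0+O(1)$, so
$$|\bar Z|\ll1+|z|^{-1/2}.\tag{9}$$
Set $B_0=1/(R\log^2n)$.

*Low frequencies: $|\beta|\le B_0$.* Let $Z_0=\frac12\sum_{k\bmod2n}e^{-zg(k)}$ be the trapezoid sum for $\bar Z_0$. Then
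$$Z-\bar Z=Z_0-\bar Z_0+\int_{n-1/2}^n\big(e^{-zg(y)}-e^{-zg(n)}\big)\,dy.$$
In the reflected version the last term is the corresponding integral at $0$. In both versions it is $O(|z|)$. By Poisson summation,
$$Z_0-\bar Z_0=\frac12\sum_{j\ne0}\int_{-n}^ne^{-zg(y)}e(-jy)\,dy.$$
The integrands are entire and $2n$-periodic. Shift each contour by $h=1/(R|z|)\le R$, in the direction in which $e(-jy)$ decays. Since $|g(y\pm ih)-g(y)|\ll h|y|+h^2$, the shifted integrand has modulus at most
$$\exp\Big(-\frac{4y^2}{\pi^2R^2}+O\Big(1+\frac{|y|}R\Big)-2\pi|j|h\Big).$$
Here $h\gg\log^2n$, so $|Z_0-\bar Z_0|\ll n^{-2}\ll|z|$.

Thus $|Z-\bar Z|\ll|z|\ll1$. By (9), the integrand on the right of (8) is $\ll|z|^{1-d}$. This range contributes $\lessapprox R^{2d-4}\ll R^{d+2}V(R)$.

*High frequencies: $|\beta|\ge R^d$.* We have $|Z|,|\bar Z|\ll R$, so this range contributes $O(R^d)$.

*Intermediate frequencies.* By conjugation symmetry we may take $\beta>0$. There are $O(\log n)$ dyadic ranges, so it suffices to show that for $B\ge B_0$,
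$$\int_B^{2B}\big(|Z|^{2d}+|\bar Z|^{2d}\big)\,d\beta\lessapprox B^2R^{d+2}V(R).\tag{10}$$
Any term of size $\lessapprox R^{1/2}$ is acceptable, because $BR^d\lessapprox B^2R^{d+1}$. By (9), this covers $\bar Z$.

Apart from $O(1)$ terms, $Z$ splits into sums over $O(\log n)$ blocks and mirror images of blocks. By (1), mirroring does not change the modulus of an unweighted sum. On each piece, the weight $e^{-g/R^2}$ is monotone and at most $e^{-cK^2/R^2}$. The weighted sum is therefore a positive combination of unweighted sums over subintervals, with total coefficient at most $e^{-cK^2/R^2}$.

If $B<1/(16K)$, then (F1) bounds these sums by $O(\min(K,1/(BK)))$, which is $\ll B^{-1/2}\lessapprox R^{1/2}$. Otherwise Lemma 3 applies, and
$$e^{-cK^2/R^2}K^{d+2}V(K)\ll R^{d+2}V(R).$$
Minkowski's inequality now gives (10). ∎

### 4.3 From Discrepancy to Matchings

Push $\mu_n^{\otimes d}$ and $\nu_n^{\otimes d}$ forward by
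$$y\mapsto\exp\Big(-\frac{\pi^2t}{n^2}\sum_ig_n(y_i)\Big),$$
and call the images $\sigma_n$ and $\bar\sigma_n$. Thus $\sigma_n$ counts the eigenvalues of $e^{tL(G_n)}$. Let $w_n(t)$ be the quadratic Wasserstein distance between $\sigma_n$ and $\bar\sigma_n$, without normalizing their common mass $n^d$.

**Lemma 4.** *For $m>n$, we have $D(G_n,G_m\mid t,1)\le w_n(t)+w_m(t)$.*

*Proof.* In the variable $\theta=\pi y/n$, the map above does not depend on $n$. The measure $\nu_n$ becomes an atom of mass $\frac12$ at $0$ plus density $n/\pi$ on $[0,\pi-\frac\pi{2n}]$. This increases with $n$, so $\bar\sigma_n\le\bar\sigma_m$.

Multiply an optimal plan from $\bar\sigma_m$ to $\sigma_m$ by the density of $\bar\sigma_n$ with respect to $\bar\sigma_m$. The result transports $\bar\sigma_n$ to a measure $\sigma'\le\sigma_m$, at no greater cost. Hence $\sigma_n$ is within Wasserstein distance $w_n(t)+w_m(t)$ of $\sigma'$. A plan from $\sigma_n$ to $\sigma'$ gives a fractional matching, so Lemma 1 applies. ∎

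**Lemma 5.** *For $0<t\le n^2/10$,*
$$w_n(t)^2\lessapprox V(n/\sqrt t)=\begin{cases}\sqrt t/n,&d=2,\\ \sqrt t\,n^{(d-5)/2}+n^{\kappa_d},&3\le d\le6.\end{cases}$$

*Proof.* We first bound the density of $\bar F$ from below. Since $(g')^2=4g\,(1-g/g(n))$, the image of $\nu_n$ under $g$ has density at least $\frac12(1+\min(y,b-y))^{-1/2}$ at $y\in(0,b)$.

In the $d$-fold convolution at $x$, restrict the first $d-1$ summands to lie within $\delta(x)/d^2$ of $x/d$. All $d$ summands then lie in $[0,b]$, within $\delta(x)$ of an endpoint. So the density at $x$ is $\gg\rho(\delta(x))$, where
$$\rho(y)=y^{d-1}(1+y)^{-d/2}$$
is increasing.

Let $U\subseteq[0,x_{\max}]$ be an open interval with endpoint $x$. By concavity, $\delta\ge\delta(x)/2$ on the half of $U$ next to $x$. Also $\delta\ge|U|/4$ on the middle half of $U$. Therefore
$$\int_Ud\bar F\gg|U|\max\big(\rho(\delta(x)),\rho(|U|)\big).\tag{11}$$

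Couple $F$ and $\bar F$ through their quantile functions $Q(p)$ and $\bar Q(p)$, for $0<p<n^d$. Put $u=\pi^2t/n^2\le1$. Integrating over the $x$ between $Q(p)$ and $\bar Q(p)$,
$$\big(e^{-uQ(p)}-e^{-u\bar Q(p)}\big)^2\le2u^2\int e^{-ux}\,|x-\bar Q(p)|\,dx.$$
For each such $x$, the number $p$ lies between $F(x)$ and $\bar F(x)$. So a given $x$ occurs for a set of $p$ of measure at most $|\Delta(x)|$. Furthermore, the open interval between $x$ and $\bar Q(p)$ has $\bar F$-mass at most $|\Delta(x)|$.

When $\delta(x)\ge1$, (11) gives $|x-\bar Q(p)|\ll|\Delta(x)|\,\delta(x)^{1-d/2}$. When $\delta(x)<1$, we have $\Delta(x)=O(1)$, and (11) gives $|x-\bar Q(p)|=O(1)$. Integrating over $p$, and using $x\ge\delta(x)$,
$$w_n(t)^2\ll u^2+u^2\int_{\delta\ge1}e^{-u\delta(x)}\,\delta(x)^{1-d/2}\,\Delta(x)^2\,dx.$$
Split the integral into the ranges $R^2\le\delta<4R^2$ with $R=1,2,4,\dots$. Only $R\le2n$ occur, and Theorem 2 gives
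$$w_n(t)^2\lessapprox u^2+\sum_R(uR^2)^2e^{-uR^2}V(R)\ll V(u^{-1/2}).\qquad∎$$

## 5 Graph Limits

We will use the following elementary bound, valid for fixed $p,c>0$ and all $u>0$:
$$\sum_{k\in\mathbb Z^d}(u|k|^2)^pe^{-cu|k|^2}\ll u^{-d/2}.\tag{12}$$

### 5.1 Behavior when $\alpha$ is Constant

**Theorem 3.** *The grids are Cauchy-like for $D_1$ if and only if $d\le3$, and the same holds for $D_*$. For $3\le d\le6$,*
$$n^{d/2-2}\ll D_*^2(G_n,G_{n+1})\le D_1^2(G_n,G_{n+1})\lessapprox n^{d/2-2}.$$
*Moreover, $D_1^2(G_n,G_{n+1})$ is $\ll n^{-1}$ for $d=1$ and $\lessapprox n^{-2/3}$ for $d=2$.*

*Proof.* Theorem 1 gives the lower bound, and hence the failure for every $d\ge4$.

For the upper bounds, first match each mode $k$ of $G_n$ to the mode $k$ of $G_{n+1}$. We have $\lambda_{n+1,k}\ge|k|^2/n^2$ and $0\le\lambda_{n,k}-\lambda_{n+1,k}\ll|k|^2/n^3$. By (12),
$$D^2(G_n,G_{n+1}\mid t,1)\ll n^{-2}\sum_k\Big(\frac{t|k|^2}{n^2}\Big)^2e^{-2t|k|^2/n^2}\ll n^{d-2}t^{-d/2}.\tag{13}$$
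For $d=1$ the sum has $n$ bounded terms, which gives $O(1/n)$ at all times.

For $d=2$, use (13) when $t\ge n^{2/3}$, and Lemmas 4 and 5 when $t\le n^{2/3}$. For $3\le d\le6$, do the same with the dividing point $t=n$. ∎

For $D_1$, "Cauchy-like" cannot be strengthened to "Cauchy" in any dimension. Take $n$ even, $m=3n/2$ and $t=n^2/\pi^2$. Then $t\lambda_{n,e_1}\to1$, while the bounded values of $t\lambda_{m,l}$ approach multiples of $\frac49$. So $D_1(G_n,G_m)$ stays bounded away from zero.

### 5.2 Behavior when $\alpha$ is Optimized

If $\alpha$ may depend on $t$, the obstruction at late times can be avoided. We hold the diffusion time on the larger grid fixed, and let the smaller grid absorb the rest.

**Lemma 6.** *Let $d\ge2$, $m>n$, $s=n^{2/d}\log^3n$ and $t\ge s$. Then*
$$D^2(G_n,G_m\mid t,s/t)\lessapprox n^{2/d-2}+n^{d-1+2/d}\,t^{-d}.$$

*Proof.* The diffusion times are $s$ on $G_m$ and $s'=t^2/s\ge s$ on $G_n$. Call a mode *slow* if its eigenvalue times the relevant diffusion time is at most $\log^2n$, and *fast* otherwise.

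By (1), the number of slow modes of $G_m$ is at most
$$\big(1+m\log n/\sqrt s\big)^d\le\frac{m^d}{n+1}\le m^d-n^d.$$
So the fast modes of $G_n$ can be sent injectively to fast modes of $G_m$. This costs at most $n^de^{-2\log^2n}$.

For $0\le y\le n$ with $4s'\sin^2(\pi y/2n)\le\log^2n$, define $\psi(y)\in[0,m)$ by
$$\sqrt s\,\sin\frac{\pi\psi(y)}{2m}=\sqrt{s'}\,\sin\frac{\pi y}{2n}.$$
Since $\psi(y)/m\ge y/n$, we have
$$\psi'(y)=\frac mn\sqrt{\frac{s'}s}\;\frac{\cos(\pi y/2n)}{\cos(\pi\psi(y)/2m)}\ge1.$$
Thus $l_i=\lfloor\psi(k_i)\rfloor$ defines an injection from slow modes to slow modes. The rounding error satisfies $|s'\lambda_{n,k}-s\lambda_{m,l}|\ll\sqrt s\,\log n/m$.

There are $\lessapprox(1+n/\sqrt{s'})^d$ slow modes of $G_n$, and each costs $\lessapprox s/n^2$. Multiplying gives the result. ∎

**Theorem 4.** *There is $c>0$ such that, for $1\le d\le4$,*
$$\sup_{m>n}\big(D(G_n,G_m)+\tilde D(G_n,G_m)\big)\ll n^{-c}.$$
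*For $d\ge8$ the grids are not Cauchy-like for either $D$ or $\tilde D$. For $d\ge9$ their successive distances tend to infinity.*

*Proof.* The statements for $d\ge8$ follow from Theorem 1.

Let $2\le d\le4$. Every power of $n$ in Lemma 5 is then negative, so its bound for $w_n(t)$ also bounds $w_m(t)$, uniformly in $m>n$. Put $t_0=n^{6/5}$ for $d=2,3$, and $t_0=n^{8/9}$ for $d=4$. Use Lemmas 4 and 5 for $t\le t_0$, and Lemma 6 for $t\ge t_0$. This gives
$$D^2(G_n,G_m)\lessapprox\begin{cases}n^{-2/5},&d=2,3,\\ n^{-1/18}+n^{-\varepsilon_0},&d=4.\end{cases}$$

For $d=1$ we compare two matchings. First take $\alpha=1$ and send $k$ to $l=\lfloor km/n\rfloor$. The intervals $[\pi l/m,\pi k/n]$ are disjoint and shorter than $\pi/m$. On $[0,\pi]$, the function $e^{-t(2-2\cos\theta)}$ has total variation at most $1$ and derivative $O(\sqrt t)$. The cost is therefore $O(\sqrt t/m)$.

Second, take $\alpha=m/n$ and send $k$ to $k$. The exponents are $ug_n(k)$ and $ug_m(k)$, where $u=\pi^2t/(mn)$. By (1) and (12), the cost is $\ll u^{-5/2}n^{-4}\ll(m/\sqrt t)^5n^{-4}$. The smaller of the two costs is $O(n^{-2/3})$.

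In each dimension $d\le4$, the estimates at $t=\alpha=1$ also bound $\tilde D$, by (2). ∎

### 5.3 Graph Products and the Order of Optimization

**Corollary 1.** *For both $D$ and $\tilde D$, there is a Cauchy sequence of connected graphs of bounded degree whose box squares are not even Cauchy-like.*

*Proof.* The box square of a four-dimensional grid is an eight-dimensional grid. Apply Theorem 4. ∎

The product bound of [1] multiplies the distances between the factors by heat-kernel norms that grow with the graphs. Corollary 1 shows that no bound for $D$ can replace these norms by constants.

**Corollary 2.** *For four-dimensional grids, $D(G_n,G_{n+1})\to0$ while $D_*(G_n,G_{n+1})\gg1$.*

*Proof.* Combine Theorems 1 and 4. ∎

Thus the optimizations over $t$ and $\alpha$ cannot be interchanged, contrary to a remark in [1, Section 2.1].

## 6 Future Work

We have not decided whether grids of dimension $5$, $6$ or $7$ are Cauchy for $D$ and $\tilde D$. The lower bound of Theorem 1 tends to zero there, and we expect convergence, but Lemma 3 is too weak to prove it.

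For $D_1$ and $D_*$ the critical dimension is settled, and some rates remain open. For square grids the squared distance lies between $n^{-1}$ and $n^{-2/3}$, up to logarithms. We also do not know whether $n^{d/2-2}$ is the true order for $d\ge7$.

## 7 Conclusion

With a single time-conversion factor, successive grids approach one another in diffusion distance exactly in dimensions one, two and three. With the factor optimized at each time, grids define graph limits through dimension four and fail to do so from dimension eight on. This proves the convergence of square grids observed in [1], and shows that these graph limits are not closed under box products.
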